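# A COMPARISON WITH THE I.I.D. CASE, AT ALL LEVELS, FOR THE EMPIRICAL DISTRIBUTION FUNCTION OF INDEPENDENT NON-IDENTICALLY DISTRIBUTED RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

Consider $N\ge2$ independent random vectors in $\mathbb R^d$ and an i.i.d. sample of the same size from their averaged distribution. Suppose that the empirical df of the i.i.d. sample leaves a given band with probability $\alpha$. It is shown that the empirical df of the original sample leaves the band, widened by $Kd(\log N)/N$, with probability at most $K\alpha$. The constant $K$ is absolute; the distributions, the (Borel) boundaries and the level $\alpha$ are arbitrary. For any family of $M$ sets the corresponding shift is $K\log(NM)$ observations, and this order is optimal for $N\le M\le2^N$. For df's the shift must grow at least linearly in $d\le N$, and no bounded number of observations suffices even for $d=2$.

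*Key words and phrases.* Empirical distribution function, multivariate non-i.i.d. case, boundary crossing, Hoeffding's comparison theorem, large deviations.

## 1. Introduction

For $N\ge2$ let $X_1,\dots,X_N$ be independent $d$-dimensional random vectors with empirical distribution function (df) $\mathbb F_N$. Let $\bar P$ be the average of their laws and $\bar F_N$ its df. Let $X_1^*,\dots,X_N^*$ be i.i.d. with law $\bar P$; a star will always refer to such a sample. For real Borel functions $a,b$ on $\mathbb R^d$ put

$$
\begin{aligned}
P_N(\Delta)&=P\big(\mathbb F_N(x)\notin[a(x)-\Delta/N,\ b(x)+\Delta/N]\ \text{ for some }x\big),\\
P_N^*&=P\big(\mathbb F_N^*(x)\notin[a(x),b(x)]\ \text{ for some }x\big).
\end{aligned}\tag{1.1}
$$

The probability space is taken complete, so that these events are measurable.

Van Zuijlen (1978, 1982) estimated such probabilities for particular bands, among them linear bounds and bounds for the standardized empirical process. Each band required a separate proof, and each result resembled its i.i.d. counterpart. This raises the question of what unequal distributions can cost for an arbitrary band.

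At a single point $x$ the answer is due to Hoeffding (1956): at distance at least one from the mean, the tails of $N\mathbb F_N(x)$ are at most binomial. For $d=1$, Bretagnolle (1981) compared the Kolmogorov–Smirnov statistics of the two samples (see Shorack and Wellner (1986), Chapter 25), and Barber and Samworth (2025, Theorem 4) sharpened the univariate linear upper bound. For general norms Montgomery-Smith and Pruss (2001) compared the tails of the two sums, but they lose a constant *factor* in the size of the deviation. For Gaussian-type tails this replaces $\alpha$ by a fractional power of $\alpha$.

We shall prove that, for an absolute constant $K$,

$$
P_N(Kd\log N)\le K\,P_N^*\qquad\text{for all underlying df's and all }a,b.\tag{1.2}
$$

The widening does not depend on $P_N^*$, which may be exponentially small in $N$ or smaller. For this reason (1.2) does not follow from a normal approximation of the counts, not even from the high-dimensional approximations of nearly optimal or optimal rate of Lopes and Masini (2026) and Chernozhukov, Chetverikov, Kato and Koike (2026). Already for one skewed binomial variable, the true and the normal $\alpha$-quantiles differ by the order of $\log(1/\alpha)$ observations.

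Section 2 compares expectations of smooth, nearly exponential functions of a maximum. Section 3 converts this into a comparison of crossing probabilities, first for finitely many sets and then for df's. Section 4 shows that the widening cannot be avoided.

Several ingredients come from earlier work. Lindeberg replacement for a soft maximum is used by Chatterjee (2005). The log-concavity of Gaussian averages of softmax weights, and the summation of their curvatures, also appear in Su and Zhao (2026). Approximating likelihood ratios by a Gaussian experiment is an idea of Le Cam (1985), and the decomposition in Lemma 3.1 is the change of measure of Siegmund and Yakir (2000).

We write $u\lesssim v$ if $u\le Cv$ with $C$ absolute, and $u\asymp v$ if also $v\lesssim u$. The letters $c,C,K$ denote positive absolute constants whose values may change. Real functions act on vectors coordinatewise, and $\|\cdot\|$ is the maximum norm.

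## 2. Comparison of smooth functionals

For $0\le\varepsilon\le1/2$ and a random vector $Y$ in $\mathbb R^M$ define

$$
\varphi(t)=\int_{-\infty}^t\frac{e^s}{\cosh\varepsilon s}\,ds,\qquad\Psi(Y)=E\varphi(\max_jY_j).
$$

Note that

$$
\varphi'/\varphi,\ \varphi''/\varphi'\in[1-\varepsilon,1+\varepsilon],\qquad-\varepsilon^2\le(\log\varphi')''\le0.\tag{2.1}
$$

A *$\theta$-pair* is a pair $(\ell,\zeta)$ of random vectors in $[-\theta,\theta]^M$ with $E\zeta=0$ and $E(e^{\ell_j}\mid\zeta)=1$ for all $j$. Let $h(v)$ have the sign of $v$ and satisfy

$$
h(v)^2/2=ve^v-e^v+1.
$$

Then $h$ is smooth, $h(0)=0$ and $h'(0)=1$. The *companion* of $\ell$ is the Gaussian vector $\gamma$ with

$$
\operatorname{Cov}(\gamma_j,\gamma_l)=Eh(\ell_j)h(\ell_l),\qquad E\gamma_j=-\tfrac12\operatorname{Var}\gamma_j.
$$

This choice gives two exact identities:

$$
Ee^{\gamma_j}=Ee^{\ell_j}=1,\qquad Eh(\gamma_j)^2=Eh(\ell_j)^2.\tag{2.2}
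$$

**THEOREM 2.1.** *There are absolute constants $\theta_0\in(0,1]$ and $K$ with the following property. Let $0<\theta\le\theta_0$, let $(\ell_n,\zeta_n)$, $n\le N$, be independent $\theta$-pairs, and let $\gamma_n$ be independent companions of the $\ell_n$. For a positive probability vector $p$ put*

$$
\rho_j=K\theta\Big(\log\frac1{p_j}+\varepsilon^2\sum_nE(\ell_{nj}^2+\zeta_{nj}^2)\Big).
$$

*Then for every $b\in\mathbb R^M$*

$$
\frac{\Psi(b-\rho+\sum\ell_n)}{1+\varepsilon}\le\Psi\Big(b+\sum\gamma_n\Big)\le(1+\varepsilon)\,\Psi\Big(b+\rho+\sum(\ell_n+\zeta_n)\Big).\tag{2.3}
$$

The proof needs four lemmas. We bound the error of one replacement step by a quadratic form $\mathcal I$, and then cancel this error by a small random perturbation of the step.

Write $\theta=\delta\lambda$ with $\lambda\le1/2$. The absolute constant $\delta\le1$ will be fixed in Lemma 2.4, and until then no implied constant depends on it. Put

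$$
m(y)=\lambda\log\sum_je^{y_j/\lambda},\qquad s_j(y)=e^{(y_j-m(y))/\lambda},\qquad U(y)=E\varphi(m(y+\Gamma)),
$$

where $\Gamma$ is any Gaussian vector, possibly degenerate. The partial derivatives of $U$ are $U_j=E\varphi'(m)s_j$.

By (2.1), the function $t\mapsto\log\varphi'(t)-t/\lambda$ is concave and decreasing. Since $m$ is convex, $\varphi'(m)s_j$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa (1973)), so *each $U_j$ is log-concave*.

Fix $y$ and define

$$
W=\sum_jU_j(y)\asymp U(y),\qquad\pi_j=U_j(y)/W,\qquad\langle v\rangle=\sum_j\pi_jv_j.
$$

The derivative of $\log U_j$ at $y$ in the direction $x$ equals

$$
t_j(x)=x_j+\tau_j(x),\qquad\tau_j(x)=\beta_jx_j+\pi_j^{-1}\sum_{l\ne j}c_{jl}(x_j-x_l),\tag{2.4}
$$

where $(1+\beta_j)U_j=E\varphi''s_j$ and $Wc_{jl}=E(\varphi'/\lambda-\varphi'')s_js_l$. Thus

$$
|\beta_j|\le\varepsilon,\qquad c_{jl}=c_{lj}\ge0,\qquad\sum_{l\ne j}c_{jl}\le\pi_j/\lambda.
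$$

The absolute values of the coefficients of $t_j$ sum to at most $3/\lambda$, at every point $y$. Hence $U_j(y+x)=U_j(y)e^{O(\|x\|/\lambda)}$, and for $\|x\|\lesssim\lambda$

$$
W\langle r^2\rangle\lesssim\nabla^2U(y+x)(r,r)\lesssim W\langle r^2\rangle/\lambda,\qquad r\in\mathbb R^M.\tag{2.5}
$$

By log-concavity,

$$
U_j(y+x)=W\pi_je^{t_j(x)}(1-V_j(x)),\tag{2.6}
$$

where $-\log(1-V_j)$ is convex, nonnegative and zero at the origin. In particular

$$
V_j(x)\le V_j(x')+V_j(x'')\quad\text{whenever }x\text{ lies on the segment }[x',x''].\tag{2.7}
$$

Finally let $u_j(x)=t_j(x)-\langle t(x)\rangle$, and define the quadratic forms

$$
\mathcal I(x)=\langle u(x)^2\rangle+\varepsilon^2\langle x^2\rangle,\qquad\mathcal E(x)=\sum_{j<l}c_{jl}(x_j-x_l)^2.
$$

**LEMMA 2.1.** *For every $x\in\mathbb R^M$:*

(a) $\mathcal E(x)+\langle\tau(x)^2\rangle\lesssim\mathcal I(x)$.

(b) *If $\|x\|\le\theta$, $f(0)=0$ and $|f'|\lesssim\theta$ on $[-\theta,\theta]$, then $\mathcal I(f(x))\lesssim\delta^2\mathcal I(x)$.*

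(c) $\langle e^{u(x)}V(x)\rangle\le\langle e^{u(x)}-1-u(x)\rangle+\varepsilon^2\langle x^2\rangle/2$. *In particular $\langle V(x)\rangle\lesssim\mathcal I(x)$ if $\|x\|\lesssim\lambda$.*

PROOF. Let $x'=x-\langle x\rangle$. By (2.4),

$$
\langle x'u\rangle=\mathcal E(x)+\langle x'^2\rangle+\langle\beta x'x\rangle.
$$

The Cauchy–Schwarz inequality gives $\mathcal E(x)+\langle x'^2\rangle\le2\mathcal I(x)$. Since $\tau=u-x'+\langle\beta x\rangle$, part (a) follows.

Put $\mathcal N(x)=\mathcal E(x)+\langle x'^2\rangle+\varepsilon^2\langle x^2\rangle$. We have

$$
\pi_j(\tau_j-\beta_jx_j)^2\le\lambda^{-1}\sum_{l\ne j}c_{jl}(x_j-x_l)^2,
$$

and therefore $\mathcal N\lesssim\mathcal I\lesssim\mathcal N/\lambda$. Now $\mathcal N$ is a nonnegative combination of the squares $(x_j-x_l)^2$ and $x_j^2$, so $\mathcal N(f(x))\lesssim\theta^2\mathcal N(x)$. As $\theta^2/\lambda\le\delta^2$, this proves (b).

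For (c), use $m(v+x)\ge m(v)+s(v)\cdot x$ and (2.1) to obtain

$$
\log\frac{\varphi'(m(v+x))}{\varphi'(m(v))}\ge\frac{\varphi''}{\varphi'}(m(v))\,s(v)\cdot x-\frac{\varepsilon^2}2\sum_js_j(v)x_j^2.
$$

Take $v=y+\Gamma$ and apply Jensen's inequality under the probability density $\varphi'(m(v))/W$. This gives

$$
\log\Big(\sum_jU_j(y+x)/W\Big)\ge\langle t\rangle-\varepsilon^2\langle x^2\rangle/2.
$$

By (2.6), $\langle e^u(1-V)\rangle\ge1-\varepsilon^2\langle x^2\rangle/2$. This is (c), because $\langle u\rangle=0$. □

In the next three lemmas $(\ell,\zeta)$ is a $\theta$-pair and $\gamma$ is the companion of $\ell$.

**LEMMA 2.2.** $|EU(y+\ell)-EU(y+\gamma)|\lesssim\theta W\,E\mathcal I(\ell)$.

PROOF. Let $g(v)=\int_0^1sve^{sv}\,ds$, so that $vg(v)=h(v)^2/2$. Integrating (2.6) along the segment from $y$ to $y+x$ yields

$$
\frac{U(y+x)-U(y)}W=\langle e^x-1\rangle+\frac12\langle\beta h(x)^2\rangle+\sum_{j<l}c_{jl}(g(x_j)-g(x_l))(x_j-x_l)+R(x).
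$$

The second and third terms together equal $\langle g(x)\tau(x)\rangle$. Since $V_j(sx)\le V_j(x)$ for $0\le s\le1$,

$$
|R(x)|\le\big\langle|x|e^{|x|+|\tau(x)|}(\tau(x)^2+V(x))\big\rangle.\tag{2.8}
$$

By (2.2), the first two terms have the same expectations for $x=\ell$ and $x=\gamma$.

For the third term put $\nu^2=E(\ell_j-\ell_l)^2$. The normal variable $\gamma_j-\gamma_l$ has variance $\nu^2(1+O(\theta))$ and mean $O(\theta\nu)$. Also $g'(v)=\frac12+O(|v|e^{|v|})$. Hence, using the Cauchy–Schwarz inequality in the Gaussian case,

$$
E(g(x_j)-g(x_l))(x_j-x_l)=\tfrac12\nu^2(1+O(\theta))
$$

for both choices of $x$. The third term thus contributes $O(\theta E\mathcal E(\ell))$ to the difference. By Lemma 2.1, this and $E|R(\ell)|$ are $O(\theta E\mathcal I(\ell))$.

It remains to bound $E|R(\gamma)|$. Write $\gamma=G-k$, with $G$ centered and $k=Eh(\ell)^2/2$. By Lemma 2.1(b) and convexity of $\mathcal I$,

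$$
E\mathcal I(G)=E\mathcal I(h(\ell))\lesssim E\mathcal I(\ell),\qquad\mathcal I(k)\lesssim E\mathcal I(\ell).
$$

The variables $G_j/\theta$, $\tau_j(G)$ and $u_j(G)$ have bounded variances, and $k_j/\theta$ and $\tau_j(k)$ are bounded. By Hölder's inequality, the part of (2.8) containing $\tau^2$ has expectation $\lesssim\theta E\langle\tau(\gamma)^2\rangle\lesssim\theta E\mathcal I(\ell)$.

For the other part, (2.7) gives $V_j(\gamma)\le V_j(2G)+V_j(-2k)$, and $\langle V(-2k)\rangle\lesssim\mathcal I(k)$. To treat $V_j(2G)$, fix $j$. Let $\xi$ be a standard normal vector of dimension at most three whose coordinates span the same space as $G_j,\tau_j(G),u_j(G)$. Write $G=B\xi+G'$ with $G'$ independent of $\xi$. For a suitable $C$,

$$
|\gamma_j|e^{|\gamma_j|+|\tau_j(\gamma)|}\lesssim\theta e^{C|\xi|},\qquad|u_j(4G)|\le C|\xi|.
$$

The density of $\xi$ multiplied by $e^{2C|\cdot|}$ is at most a constant times the density of $2\xi$. Using this, then (2.7) and the symmetry of $G'$, we find

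$$
Ee^{C|\xi|}V_j(2G)\lesssim Ee^{-2C|\xi|}V_j(4B\xi+2G')\le2Ee^{u_j(4G)}V_j(4G).
$$

Multiply by $\pi_j$ and sum. By Lemma 2.1(c) the sum is $\lesssim E\mathcal I(G)$. □

**LEMMA 2.3.** $EU(y+\ell+\zeta)\ge EU(y+\ell)-C\theta W\,E\mathcal I(\ell)$.

PROOF. By (2.5), (2.6) and Lemma 2.1,

$$
\frac{U(y+\ell+\zeta)-U(y+\ell)}W\ge\langle\zeta e^\ell\rangle+\langle\zeta e^\ell\tau(\ell)\rangle+c\langle\zeta^2\rangle-C\theta\mathcal I(\ell).
$$

The first term has mean zero. The second equals

$$
\langle\beta\zeta\ell e^\ell\rangle+\sum_{j\ne l}c_{jl}\zeta_je^{\ell_j}(\ell_j-\ell_l).
$$

Given $\zeta$, the variable $e^{\ell_j}(\ell_j-\ell_l)$ has the same mean as

$$
e^{\ell_j}(e^{\ell_l-\ell_j}-1-\ell_l+\ell_j)=O((\ell_j-\ell_l)^2).
$$

The double sum therefore has mean $O(\theta E\mathcal E(\ell))$. The same observation with $0$ in place of $\ell_l$ gives

$$
|E\langle\beta\zeta\ell e^\ell\rangle|\le C\varepsilon\theta E\langle|\zeta\ell|\rangle\le cE\langle\zeta^2\rangle+C'\theta^2\varepsilon^2E\langle\ell^2\rangle.\qquad\square
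$$

**LEMMA 2.4.** *Let $\delta$ be a sufficiently small absolute constant, and put $x=\ell+\zeta$ and $a_j=\varepsilon^2Ex_j^2$. There is a bounded random vector $r$, a continuous function of $y$ and of the value of $x$, such that*

$$
EU(y+x+r)\ge EU(y+\gamma),\tag{2.9}
$$

$$
EU(y+x-r)\le EU(y+\gamma)\qquad\text{if }\zeta=0,\tag{2.10}
$$

*and, for all $j$ and both signs,*

$$
E\big[U(y+x\pm r)e^{r_j/\lambda-a_j}\big]\le EU(y+x\pm r).\tag{2.11}
$$

PROOF. Put $J=E\mathcal I(x)$; then $J\lesssim\delta^2$. Let

$$
\bar\ell=E(\ell\mid\zeta)=-E(e^\ell-1-\ell\mid\zeta).
$$

Lemma 2.1(b) gives $E\mathcal I(\bar\ell)\lesssim\delta^2E\mathcal I(\ell)$. Moreover $J\ge E\mathcal I(\ell-\bar\ell)=E\mathcal I(\ell)-E\mathcal I(\bar\ell)$, and $Ex=E\bar\ell$. Thus for small $\delta$

$$
E\mathcal I(\ell)\le2J,\qquad\mathcal I(Ex)\lesssim\delta^2J.\tag{2.12}
$$

For constants $A\ge1$ and $0<\kappa\le1/A$ define

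$$
v_j=u_j(x)-\frac{E[U(y+x)u_j(x)]}{EU(y+x)},\qquad r_j=\kappa\lambda\big(v_j+a_j-\kappa A(Ev_j^2+J)\big).
$$

Then $\langle v\rangle=0$, $\|v\|\lesssim\delta$, $E\langle v^2\rangle\lesssim J$, $\|r\|\lesssim\lambda$ and $E\langle r^2\rangle\lesssim\kappa^2\lambda^2J$. The implied constants do not depend on $A$ or $\kappa$.

We have $EU(y+x)v_j=0$ and $|U(y+x\pm r)-U(y+x)|\lesssim W\langle|r|\rangle$. Expanding the exponential therefore gives

$$
E[U(y+x\pm r)e^{\kappa v_j}]\le\big(1+C\kappa^2(Ev_j^2+J)\big)EU(y+x\pm r).
$$

Fixing $A\ge C$ proves (2.11).

Next, by (2.5) and (2.6),

$$
\pm\frac{U(y+x\pm r)-U(y+x)}W\ge\langle e^t(1-V)r\rangle-C\langle r^2\rangle/\lambda,
$$

where $t,u,V$ are evaluated at $x$. Since $\langle v\rangle=0$, Lemma 2.1(c) yields

$$
\langle e^t(1-V)v\rangle=e^{\langle t\rangle}\big\langle(e^u(1-V)-1)v\big\rangle=\langle uv\rangle+O\big(\delta(\mathcal I(x)+\langle v^2\rangle)\big).
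$$

By (2.12), $E\langle uv\rangle=E\langle u^2\rangle+O(\delta J)$. Furthermore $e^{t_j}(1-V_j)=1+O(\delta)$ and $E\langle u^2\rangle+\langle a\rangle=J$. Hence

$$
\pm E[U(y+x\pm r)-U(y+x)]\ge\kappa\lambda WJ(1-C\delta-C\kappa A).
$$

Choose first $\kappa$ and then $\delta$ small. The right side is then at least $\kappa\lambda WJ/2$. This dominates the errors in Lemmas 2.2 and 2.3, which are $O(\delta\lambda WJ)$ by (2.12). □

PROOF OF THEOREM 2.1. Take $\theta_0=\delta/2$ and $K=2/\delta$. Let $U^{(n)}$ be the function $U$ for $\Gamma=\sum_{i>n}\gamma_i$, so that $U^{(n-1)}(y)=EU^{(n)}(y+\gamma_n)$ and $U^{(N)}=\varphi\circ m$.

For the left inequality set

$$
x_n=\ell_n,\qquad y_0=b+\lambda\log p,\qquad y_n=y_{n-1}+x_n-r_n.
$$

For the right inequality set

$$
x_n=\ell_n+\zeta_n,\qquad y_0=b,\qquad y_n=y_{n-1}+x_n+r_n.
$$

In each case $r_n$ is given by Lemma 2.4 for $U^{(n)}$ at the point $y_{n-1}$. Define

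$$
Z_{nj}=\exp\sum_{i\le n}\big(r_{ij}/\lambda-\varepsilon^2Ex_{ij}^2\big),\qquad T=\sum_jp_jZ_{Nj}.
$$

Then

$$
\sum_nr_{nj}\le\lambda\log T+\rho_j+\lambda\log p_j.\tag{2.13}
$$

We shall also use $\max_jy_j\le m(y)\le\max_j(y_j-\lambda\log p_j)$. Finally, (2.1) and the inequality $T^s\le1+s(T-1)$ for $0\le s\le1$ give

$$
\varphi(t+\lambda\log T)\le\varphi(t)\,\omega(T),\qquad\omega(T)=1+\varepsilon+\lambda(1+\varepsilon)(T-1).
$$

The function $\omega$ is affine with positive coefficients.

In the first case, $U^{(n)}(y_n)$ and $U^{(n)}(y_n)Z_{nj}$ are supermartingales by (2.10) and (2.11). By (2.13),

$$
\Psi\Big(b-\rho+\sum\ell_n\Big)\le E[U^{(N)}(y_N)\omega(T)]\le(1+\varepsilon)U^{(0)}(y_0)\le(1+\varepsilon)\Psi\Big(b+\sum\gamma_n\Big).
$$

In the second case let $\tilde P$ have density

$$
\prod_n\frac{U^{(n)}(y_n)}{E(U^{(n)}(y_n)\mid x_1,\dots,x_{n-1})}.
$$

By (2.9) this density is at most $U^{(N)}(y_N)/U^{(0)}(b)$, and by (2.11) we have $\tilde ET\le1$. By (2.13) and Jensen's inequality,

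$$
\Psi\Big(b+\rho+\sum x_n\Big)\ge E\frac{U^{(N)}(y_N)}{\omega(T)}\ge U^{(0)}(b)\,\tilde E\frac1{\omega(T)}\ge\frac{\Psi(b+\sum\gamma_n)}{1+\varepsilon}.\qquad\square
$$

In the following corollaries $S=\sum_{n\le N}\xi_n$ is a sum of independent random vectors in $\mathbb R^M$, and $S^*$ is the sum of $N$ i.i.d. vectors with the averaged law. For $b\in\mathbb R^M$ we put $Z=\max_j(S_j+b_j)$ and $Z^*=\max_j(S_j^*+b_j)$.

**COROLLARY 2.1.** *If all $\xi_n$ lie in $[0,\theta]^M$ with $\theta\le\theta_0$, then*

$$
\Psi(b+S)\le(1+\varepsilon)^2\,\Psi(b+\rho+S^*),\qquad\rho_j=K\theta(\log M+\varepsilon^2\operatorname{Var}S_j^*).
$$

PROOF. Let $\Lambda_{nj}=\log Ee^{\xi_{nj}}$ and $\ell_n=\xi_n-\Lambda_n$. Generate $\xi_n^*$ by choosing a uniform index $I_n$ and then sampling from the law of $\xi_{I_n}$. Put

$$
\ell_n^*=\xi_n^*-\Lambda_{I_n},\qquad\zeta_n^*=\Lambda_{I_n}-N^{-1}\sum_i\Lambda_i.
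$$

Both $(\ell_n,0)$ and $(\ell_n^*,\zeta_n^*)$ are $\theta$-pairs, and the two sums of companions have the same law. Moreover

$$
\sum\ell_n=S-\sum\Lambda_n,\qquad\sum(\ell_n^*+\zeta_n^*)=S^*-\sum\Lambda_n.
$$

Since $|\Lambda_{nj}-E\xi_{nj}|\lesssim\operatorname{Var}\xi_{nj}$, the sums of second moments in Theorem 2.1 are $O(\operatorname{Var}S_j^*)$ in both cases. With $p_j=1/M$, apply the left half of (2.3) to the first family and the right half to the second. □

**COROLLARY 2.2.** *If all $\xi_n$ lie in $[0,1]^M$, then*

$$
Ee^{\theta Z}\le Ee^{\theta(Z^*+K\log M)}\qquad\text{for every }\theta>0.
$$

PROOF. For $\theta\le\theta_0$ apply Corollary 2.1 to $\theta\xi_n$ with $\varepsilon=0$. For larger $\theta$, the arithmetic–geometric mean inequality gives $Ee^{\theta S_j}\le Ee^{\theta S_j^*}$. Hence $Ee^{\theta Z}\le M\,Ee^{\theta Z^*}$, and $M\le M^{\theta/\theta_0}$. □

The next corollary covers the levels for which ordinary normal approximation is adequate.

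**COROLLARY 2.3.** *Let all $\xi_n$ lie in $[0,1]^M$, let $0<\eta\le1$ and $0<(1+\eta)\alpha\le1/2$. If $P(Z^*>0)\le\alpha$, then*

$$
P\big(Z>K\eta^{-1}\log(M/\alpha)\big)\le(1+\eta)\alpha.
$$

PROOF. Let $G$ and $G^*$ be Gaussian with the means and covariances of $S$ and $S^*$, and let $Y,Y^*$ be the corresponding maxima. Apply (2.3) with $\varepsilon=0$, $\zeta_n=0$ and $\ell_n=\theta\xi_n-\log Ee^{\theta\xi_n}$. Expanding to first order as $\theta\downarrow0$ gives, for every $b$,

$$
E\max_j(S_j+b_j+K\log p_j)\le E\max_j(G_j+b_j)\le E\max_j(S_j+b_j-K\log p_j).
$$

Let $q_Z(s)=\inf\{x:P(Z>x)\le s\}$, and recall that

$$
\int_0^aq_Z=\inf_x\{ax+E(Z-x)_+\}.
$$

Adjoin a zero coordinate with weight $1-a$, and give each other coordinate the weight $a/M$. It follows that

$$
\Big|\int_0^a(q_Z-q_Y)\Big|\lesssim a\log(M/a),\qquad0<a\le1/2.\tag{2.14}
$$

The same holds for $Z^*$ and $Y^*$.

Since $\operatorname{Cov}S^*-\operatorname{Cov}S$ is nonnegative definite, we may write $G^*=G+G'$ with $G'$ an independent centered Gaussian vector. Suppose first that $G$ is nondegenerate, and let $O$ be a translated orthant. By the inequality of Ehrhard (1983), the function $H(v)=\Phi^{-1}(P(G+v\in O))$ is concave, where $\Phi$ is the standard normal df. Bounding $H$ by its tangent at zero gives

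$$
P(G^*\in O)\le\Phi\big(H(0)/\sqrt{1+\sigma^2}\big)\quad\text{for some }\sigma\ge0.
$$

Thus $P(G^*\in O)>1/2$ implies $P(G\in O)\ge P(G^*\in O)$, so $q_Y\le q_{Y^*}$ on $(0,1/2)$. The integrated form of this inequality extends to degenerate $G$ by approximation.

Integrate over $[\alpha,(1+\eta)\alpha]$, where $q_{Z^*}\le0$. With (2.14) we obtain $\eta\alpha\,q_Z((1+\eta)\alpha)\lesssim\alpha\log(M/\alpha)$. □

## 3. Comparison of crossing probabilities

**Part A: *Finitely many sets.*** In this part the $X_n$ take values in any measurable space. For measurable sets $C_1,\dots,C_M$ let $S_j$ be the number of observations in $C_j$, and put $L=\log(3NM)$.

**THEOREM 3.1.** *There is an absolute constant $K$ such that, for all underlying distributions, all sets $C_j$ and all integers $k_j$,*

$$
P(S_j\ge k_j+KL\ \text{ for some }j)\le K\,P(S_j^*\ge k_j\ \text{ for some }j).\tag{3.1}
$$

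To deduce this from Corollary 2.1 we show that the tail of a suitably scaled maximum is locally close to exponential.

**LEMMA 3.1.** *Let $j$ range over a nonempty subset of $\{1,\dots,M\}$, and let $0<\theta_j\le\theta\le1$. Put*

$$
y_j=\theta_j(S_j-k_j),\qquad w_j=Ee^{y_j},\qquad Y=\theta\log\sum_je^{y_j/\theta}.
$$

*Suppose that $e^{-L}\alpha\le w_j\le e^L\alpha$ and $\operatorname{Var}y_j\ge z^2\ge L$ for all $j$, where $\alpha,z>0$. Then the function*

$$
H(t)=\alpha+Ee^{Y-|Y-t|}
$$

*satisfies, with an absolute constant $K_0$,*

$$
H(t)\le\exp\big(1+K_0|t-t'|\sqrt L/z\big)\,H(t'),\qquad t,t'\in\mathbb R.
$$

PROOF. Let $Q_j$ have density $e^{y_j}/w_j$, and define

$$
f(v)=\frac{\min\{1,(\sum_le^{v_l/\theta})^{2\theta}\}}{\sum_le^{v_l}}\le1,\qquad h_j(t)=E_{Q_j}f(y-t\mathbf 1).
$$

Then $H=\alpha+\sum_jw_jh_j$, and each $\log h_j$ is 1-Lipschitz. For $\|v\|\le2\theta$,

$$
\Big|\frac{f(y-t\mathbf 1+v)}{f(y-t\mathbf 1)}-1\Big|\lesssim\sum_l\mu_l|v_l|,\qquad\mu_l=\frac{e^{y_l}}{\sum_ie^{y_i}}+\frac{e^{y_l/\theta}}{\sum_ie^{y_i/\theta}}.\tag{3.2}
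$$

Fix $j$ and work under $Q_j$, for which the observations are still independent. Let

$$
B_n=1\{X_n\in C_j\},\qquad p_n=EB_n,\qquad\sigma^2=\sum_np_n(1-p_n).
$$

Tilting by $\theta_j\le1$ changes a Bernoulli variance by a bounded factor, so $\sigma\gtrsim z/\theta_j\ge\sqrt L$.

Let $D_{nl}$ be the log-likelihood ratio of $Q_l$ to $Q_j$ for the $n$th observation, and put $\nu_l^2=\sum_nED_{nl}^2$. Then $|D_{nl}|\le2\theta$ and

$$
\sum_nD_{nl}=y_l-y_j-\log(w_l/w_j).
$$

Outside an event of probability at most $e^{-4L}$, the following hold for all $l$:

$$
\Big|\sum_n(1-B_n)p_n-\sigma^2\Big|+\Big|\sum_nB_n(1-p_n)-\sigma^2\Big|\lesssim\sigma\sqrt L,\tag{3.3}
$$

$$
T_l\equiv\sum_n(1-B_n)p_n\big(|D_{nl}|+E(|D_{nl}|\mid B_n=1)\big)\lesssim\sigma\nu_l+L,\tag{3.4}
$$

$$
y_l-y_j\le CL-c\nu_l^2.\tag{3.5}
$$

Terms with $p_n=0$ are omitted here and below. The first two bounds follow from Bernstein's inequality; in (3.4) the summands are nonnegative and bounded, and $ET_l\le2\sigma\nu_l$ by the Cauchy–Schwarz inequality. The third follows from Markov's inequality, since $|\log(w_l/w_j)|\le2L$ and

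$$
Ee^{D_{nl}/2}=1-\tfrac12E(e^{D_{nl}/2}-1)^2\le\exp(-cED_{nl}^2).
$$

We have $\sum_l\mu_l=2$, and $\mu_l\le2e^{y_l-y_j}$ whenever $y_l\le y_j$. Hence (3.5) implies $\sum_l\mu_l\nu_l\lesssim\sqrt L$, and then (3.4) implies

$$
\sum_l\mu_lT_l\lesssim\sigma\sqrt L.\tag{3.6}
$$

Let $y^{(n)}$ be the value of $y$ after $X_n$ is replaced by an independent draw from its law given $B_n=1$. For bounded measurable $\chi$,

$$
E\sum_nB_n(1-p_n)\chi(y)=E\sum_n(1-B_n)p_n\chi(y^{(n)}),\tag{3.7}
$$

because both sides equal $\sum_np_n(1-p_n)E\chi(y^{(n)})$. Take $\chi(y)=f(y-(t+\theta_j)\mathbf 1)$. On $\{B_n=0\}$, the quantity $y_l^{(n)}-\theta_j-y_l$ is the new value of $D_{nl}$ minus the old one, and its absolute value is at most $2\theta$. Therefore (3.2), (3.3) and (3.6) turn (3.7) into

$$
\sigma^2|h_j(t+\theta_j)-h_j(t)|\lesssim\sigma\sqrt L\,\big(h_j(t)+h_j(t+\theta_j)\big)+Ne^{-4L}.
$$

Let $M'$ be the number of indices and put $\tilde h_j=h_j+\alpha/(M'w_j)$. Then $\tilde h_j\ge e^{-2L}$ and $\log\tilde h_j$ is 1-Lipschitz, so

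$$
|\log\tilde h_j(t+\theta_j)-\log\tilde h_j(t)|\lesssim\sqrt L/\sigma\lesssim\theta_j\sqrt L/z.
$$

Pass from $t'$ to $t$ in steps of length $\theta_j$, using the Lipschitz property for the last incomplete step. The lemma follows because $H=\sum_jw_j\tilde h_j$. □

**COROLLARY 3.1.** *In Lemma 3.1 suppose that $\varepsilon=2K_0\sqrt L/z\le1/2$, and define $\varphi$ with this $\varepsilon$. Then for $t\ge0$*

$$
H(0)\asymp\alpha+\varepsilon E\varphi(Y),\tag{3.8}
$$

$$
P(Y\ge t)\lesssim e^{-t/2}H(0),\tag{3.9}
$$

$$
H(0)\lesssim e^{2t}\big(\alpha+P(Y\ge t)\big).\tag{3.10}
$$

PROOF. The lemma gives $H(t)\lesssim e^{\varepsilon|t-t'|/2}H(t')$. Hence $\varepsilon\int H(t)(\cosh\varepsilon t)^{-1}dt\asymp H(0)$. Since $\int e^{v-|v-t|}(\cosh\varepsilon t)^{-1}dt\asymp\varphi(v)$, we obtain (3.8).

Inequality (3.9) follows from $e^tP(Y\ge t)\le H(t)$.

Finally, for $s\ge0$,

$$
ce^{-s/4}H(t)\le H(t+s)\le\alpha+e^{t+s}P(Y\ge t)+e^{-s}H(t).
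$$

Taking $s$ to be a large constant gives $H(t)\lesssim\alpha+e^tP(Y\ge t)$, and (3.10) follows. □

PROOF OF THEOREM 3.1. Let $\alpha$ be the probability on the right of (3.1), and put $\Delta=KL$. The cases $\alpha=0$ and $\alpha>1/4$ are trivial. Let $K_1\ge2$ be a constant to be fixed below. If $e^{-K_1L}\le\alpha\le1/4$, use Corollary 2.3 with $\eta=1$ and $b_j=1-k_j$. From now on assume $\log(1/\alpha)>K_1L$.

Put $\bar p_j=\bar P(C_j)$. A mode of a binomial distribution has probability at least $1/(N+1)>\alpha$, so $k_j>N\bar p_j$. Indices with $\bar p_j=0$ or $k_j\ge N$ contribute nothing on the left of (3.1).

For the other indices choose $\theta_j>0$ so that tilting $S_j^*$ by $e^{\theta_jS_j^*}$ gives the binomial $(N,k_j/N)$ law. This law has mode $k_j$. Together with the arithmetic–geometric mean inequality, this gives, in the notation of Lemma 3.1,

$$
w_j\le w_j^*\le(N+1)P(S_j^*=k_j)\le(N+1)\alpha,\qquad P(S_j\ge k_j+\Delta)\le e^{-\theta_j\Delta}w_j.\tag{3.11}
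$$

For $K\ge1/\theta_0$, the indices with $\theta_j>\theta_0$ or $w_j<\alpha/M$ thus contribute at most $\alpha$ in total. Discard them.

For a remaining index let $\Lambda_j=\log Ee^{y_j-Ey_j}$, and define $\Lambda_j^*$ likewise. Tilts of size at most one change the variances by bounded factors, so

$$
\Lambda_j\asymp\operatorname{Var}y_j,\qquad\Lambda_j^*\asymp\operatorname{Var}y_j^*\asymp\log(1/w_j^*).
$$

Moreover $|\log(w_j^*/\alpha)|\le L$ and $0\le\Lambda_j^*-\Lambda_j=\log(w_j^*/w_j)\le2L$. If $K_1$ is large, there is therefore a number $z$ with $z^2\asymp\log(1/\alpha)$ and

$$
z^2\le\operatorname{Var}y_j\le\operatorname{Var}y_j^*\lesssim z^2\qquad\text{for all remaining }j.
$$

Fix $K_1$ so large that also $z^2\ge L$ and $\varepsilon=2K_0\sqrt L/z\le1/2$.

Consider any nonempty group of remaining indices with $\theta_j\le\theta\le\theta_0$. Corollary 3.1 applies to this group for both samples. We have $\varepsilon^2\operatorname{Var}y_j^*\lesssim L$ and $0\le Y-\max_jy_j\le\theta L$. Hence Corollary 2.1, applied to the vectors $(\theta_j1\{X_n\in C_j\})_j$, and (2.1) give

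$$
E\varphi(Y)\lesssim e^{C\theta L}E\varphi(Y^*).
$$

By (3.8), $H(0)\lesssim e^{C\theta L}H^*(0)$. Since $P(Y^*\ge\theta L)\le\alpha$, inequality (3.10) gives $H^*(0)\lesssim e^{2\theta L}\alpha$. By (3.9) we conclude that, for this group,

$$
P(\max_jy_j\ge t)\lesssim e^{C\theta L-t/2}\alpha,\qquad t\ge0.\tag{3.12}
$$

Let $\theta$ run through $\theta_0,\theta_0/2,\theta_0/4,\dots$. As long as $\theta>1/L$, form the group $\{j:\theta/2<\theta_j\le\theta\}$ and use (3.12) with $t=\theta\Delta/2$. For large $K$ this group contributes $O(e^{-\theta L}\alpha)$, and these bounds sum to $O(\alpha)$. At the first $\theta\le1/L$, put all indices that are left into one group and use (3.12) with $t=0$. This contributes $O(\alpha)$ as well. □

**Part B: *The multivariate empirical df.*** Since $P_N^*$ may be arbitrarily small, the reduction to finitely many sets must not introduce any additive error.

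**THEOREM 3.2.** *There is an absolute constant $K$ such that, for $N\ge2$, $d\ge1$, arbitrary underlying df's and all real Borel functions $a,b$,*

$$
P_N(Kd\log N)\le K\,P_N^*.
$$

PROOF. Put $\alpha=P_N^*$. We may assume $\alpha<1$ and $d\le N$, since otherwise the assertion is trivial. To the orthant $C=(-\infty,x]$ attach $k(C)=\lfloor Nb(x)\rfloor+1$, and to its complement attach $\lfloor N-Na(x)\rfloor+1$. We call $x$ the corner of both sets, and write $S(C)$ for the number of observations in $C$.

Then $\alpha$ is the probability that $S^*(C)\ge k(C)$ for some $C$, and all $k(C)\ge1$. For an integer $\Delta$, the probability that $S(C)\ge k(C)+\Delta$ for some $C$ is $P_N(\Delta)$. Call $C$ *small* if $\bar P(C)<N^{-2}$, and *large* otherwise.

*Small sets.* If $C$ is small, $\bar P(C)>0$ and $k(C)<N$, the tilting parameter in (3.11) is at least $\log N$. So every small set satisfies

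$$
P(S(C)\ge k(C)+s)\le(N+1)2^{-s}\alpha,\qquad s\ge1.\tag{3.13}
$$

The coordinates of the observations cut $\mathbb R^d$ into boxes on which $\mathbb F_N$ is constant. Each box is specified by $2d$ indices in $\{0,\dots,N\}$, where $0$ stands for an infinite endpoint.

Fix these indices and one of the two types of set, and condition on the observations named. The box is now fixed. Among the small sets of this type with corner in the box, if there are any, choose one set $C$ with minimal $k(C)$. Suppose that the box belongs to the sample's partition and that one of these sets is violated. Then $S(C)\ge k(C)+\Delta$, so at least $k(C)+\Delta-2d$ of the other observations lie in $C$. By (3.13) the small sets contribute at most

$$
2(N+1)^{2d+1}2^{2d-\Delta}\alpha,
$$

which is at most $\alpha$ when $\Delta\ge Cd\log N$.

*Large sets.* Partition each axis into at most $2N^5+1$ intervals, each of which is a single point or has marginal $\bar P$-measure at most $N^{-5}$. Consider each combination $j$ of a product cell and a type for which a large set occurs. Among the large sets of that type with corner in that cell, choose $C_j$ with minimal threshold $k_j$. Let $C_j^+$ be the union of all sets of that type with corner in the cell. The number $M$ of combinations satisfies $\log M\lesssim d\log N$, and

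$$
\bar P(C_j^+\setminus C_j)\le dN^{-5}\le N^{-2}\bar P(C_j^+).
$$

Given $S^*(C_j^+)$, the count $S^*(C_j^+\setminus C_j)$ is therefore zero with probability at least $1/2$, and it is at least $s$ with probability at most $2^{-s}$. Hence

$$
P\big(S^*(C_j^+)\ge k_j+s,\ S^*(C_j)<k_j\big)\le2^{-s}P\big(S^*(C_j^+)\ge k_j+s\big)\le2^{1-s}\alpha.
$$

With $s=\lceil\log_2M\rceil$, the probability that $S^*(C_j^+)\ge k_j+s$ for some $j$ is at most $3\alpha$.

A violation by a large set implies $S(C_j^+)\ge k_j+\Delta$ for some $j$. By Theorem 3.1 this has probability $O(\alpha)$ as soon as $\Delta\ge s+K\log(3NM)$. □

## 4. The widening cannot be avoided

**THEOREM 4.1.** *Let $N\ge2$ and $1\le m\le N$. There are $N$ independent random vectors in $\mathbb R^{2m}$ and $M=2^m$ orthants such that $\max_jS_j=m$ almost surely, whereas*

$$
E\max_jS_j^*\le\tfrac{10}{11}m,\qquad P\big(\max_jS_j^*>\tfrac{21}{22}m\big)\le484/m.
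$$

PROOF. For $n\le m$ let $X_n$ equal one of the unit vectors $e_{2n-1},e_{2n}$, each with probability $1/2$. For $n>m$ let $X_n=(2,\dots,2)$. As corners take the vectors in $\{0,1\}^{2m}$ with exactly one 1 in each pair of coordinates $(2n-1,2n)$. Then $\max_jS_j=m$.

If $A_i$ is the number of times $e_i$ occurs in the i.i.d. sample, then

$$
\max_jS_j^*=\sum_{n\le m}\max(A_{2n-1},A_{2n}).
$$

We have $E(A_1+A_2)=1$ and

$$
E\min(A_1,A_2)\ge P(A_1=A_2=1)=\tfrac14(1-1/N)^{N-1}\ge1/11.
$$

This gives the bound on the mean. Deleting an observation changes the maximum by at most one, and only if the observation is a unit vector. The Efron–Stein inequality thus bounds the variance by $m$, and Chebyshev's inequality completes the proof. □

Whatever constant factor is allowed in the probability, for large $m$ a shift of at least $m/22-1$ observations is therefore needed. So the order of the shift is optimal in Theorem 3.1 for $N\le M\le2^N$, and in Corollary 2.2 (let $\theta\downarrow0$) for $M\le2^N$. In Theorem 3.2 the factor $d$ is needed for $d\le N$.

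In the plane the shift must still be unbounded.

**THEOREM 4.2.** *Let $d=2$. For every integer $\Delta\ge1$ and every $\alpha>0$ there are $N$, underlying df's and a band such that*

$$
P_N^*\le\alpha\qquad\text{and}\qquad P_N(\Delta-1)=1.
$$

PROOF. Fix an integer $A\ge2/\alpha$. Construct a rooted tree with $n_i$ vertices at level $i$, where $n_0=1$ and each vertex at level $i-1$ has $m_i=2^iAn_{i-1}$ children. Give the vertices at each level $i\ge1$ independent Poisson $(1/m_i)$ numbers of marks. The probability that some vertex has two or more marks is at most

$$
\sum_{i\ge1}\frac{n_i}{2m_i^2}=\frac1{2A}.
$$

The descendants that can be reached from a given vertex through marked vertices are dominated by a branching process with Poisson $(1)$ offspring. They are therefore almost surely finite in number. Hence we can choose levels $0=i_0<i_1<\dots<i_\Delta$, with $i_1\ge2$, such that with probability at least $1-1/(2A)$ every path from the root has an unmarked vertex in each range of levels $(i_{s-1},i_s]$. Cut the tree at level $i_\Delta$. With probability at least $1-1/A$, no path from the root carries more than $i_\Delta-\Delta$ marks.

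Now take one observation for each internal vertex, uniformly distributed on its children, and let $N$ be their number. Following the observations from the root always produces a path containing $i_\Delta$ of them.

The marks are distributed as a sample from $\bar P$ of Poisson $(N)$ size, and this size is at least $N$ with probability at least $1/2$. So the i.i.d. sample of size $N$ has a path with more than $i_\Delta-\Delta$ observations with probability at most $2/A\le\alpha$.

Finally, number the leaves from left to right, and place the vertex whose leaves are $u,\dots,v$ at the point $(u,-v)$. The orthant with corner $(s,-s)$ contains exactly the vertices on the path to leaf $s$. Take $a\equiv0$, and let $b=(i_\Delta-\Delta)/N$ at these corners and $b=1$ elsewhere. □

**REMARK 4.1** *Applications.* For any Borel function $w\ge0$, Theorem 3.2 gives

$$
P\Big(|\mathbb F_N-\bar F_N|>w+\frac{Kd\log N}N\text{ somewhere}\Big)\le K\,P\big(|\mathbb F_N^*-\bar F_N|>w\text{ somewhere}\big).
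$$

Every tail bound for a weighted multivariate Kolmogorov–Smirnov statistic in the i.i.d. case thus carries over, with this shift and this factor, throughout its range. For example, the band in Theorem 3.1 of van Zuijlen (1982) has width at least of order $(\log N)/N$, so that theorem follows from its own i.i.d. case. One-sided and linear bounds are treated in the same way. So are bounds over closed rectangles, on replacing $X_n$ by $(X_n,-X_n)$.

**REMARK 4.2.** We have not evaluated the constant $K$. Theorem 3.2 gives no information on features of a band finer than $d\log N$ observations, such as linear bounds in the extreme tail. For fixed $d\ge2$ the smallest admissible widening is unbounded in $N$ and is $O(\log N)$; its exact order is not determined here.

## REFERENCES

[1] BARBER, R. F. and SAMWORTH, R. J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

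[2] BRETAGNOLLE, J. (1981). Statistique de Kolmogorov–Smirnov pour un échantillon non équiréparti. *Colloq. Internat. CNRS* **307** 39–44.

[3] CHATTERJEE, S. (2005). A simple invariance theorem. arXiv:math/0508213.

[4] CHERNOZHUKOV, V., CHETVERIKOV, D., KATO, K. and KOIKE, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[5] EHRHARD, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53** 281–301.

[6] HOEFFDING, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27** 713–721.

[7] LE CAM, L. (1985). Sur l'approximation de familles de mesures par des familles gaussiennes. *Ann. Inst. H. Poincaré Probab. Statist.* **21** 225–287.

[8] LOPES, M. E. and MASINI, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

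[9] MONTGOMERY-SMITH, S. and PRUSS, A. R. (2001). A comparison inequality for sums of independent random variables. *J. Math. Anal. Appl.* **254** 35–42.

[10] PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[11] SHORACK, G. R. and WELLNER, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

[12] SIEGMUND, D. and YAKIR, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6** 191–213.

[13] SU, Z.-Y. and ZHAO, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

[14] ZUIJLEN, M. C. A. VAN (1978). Properties of the empirical distribution function for independent nonidentically distributed random variables. *Ann. Probability* **6** 250–266.

[15] ZUIJLEN, M. C. A. VAN (1982). Properties of the empirical distribution function for independent non-identically distributed random vectors. *Ann. Probability* **10** 108–123.
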